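# The Feature Set problem with few examples: a faster exact algorithm and matching conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that feature subset selection with $m$ examples and $n$ binary features can be solved in time $(\log r)^{O(m)}n^{O(1)}$, where $r=\max\{4,n/m\}$. For polynomially many features, this lowers the known bound from $2^{O(m\log m)}$ to $2^{O(m\log\log m)}$. Under the Exponential Time Hypothesis, the exponent is optimal up to a constant factor when there are $2^{m^\gamma}$ features, for any fixed $0<\gamma\le1$. It is optimal in the same sense for all sufficiently large, regularly growing ratios $n/m$ if nondeterministic linear time on multitape Turing machines requires exponential deterministic time. The same results hold for Test Cover. Instances with far more features than examples are the usual ones in gene expression analysis.

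## 1 Introduction

A gene expression study measures thousands of genes in a small number of tissue samples, and then looks for a few genes that account for an observed condition. The combinatorial core of this task is the **Feature Set** problem:

- **Input:** A collection of $m$ examples, each consisting of $n$ binary feature values and a binary target value, and an integer $k$.
- **Question:** Are there at most $k$ features whose values determine the target on these examples?

The problem appears in the design of diagnostic classifiers and in the choice of regulators for a node of a Boolean network. If all examples must be told apart, it becomes **Test Cover** [5], also studied under the name Distinct Vectors [8].

Davies and Russell [7] proved that Feature Set is NP-complete. Cotta and Moscato [4] proved that it is W[2]-complete with parameter $k$. They pointed out that microarray data have far fewer examples than features, and they proposed looking for tractable subclasses, such as those with few active bits per example. Their reduction produces as many examples as features, so it does not tell how much a shortage of examples helps.

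Two upper bounds are known in terms of $m$. Write $r=\max\{4,n/m\}$. A minimal solution has fewer than $m$ features, so enumeration takes time $(er)^m n^{O(1)}$. Chakraborty, Foucaud, Majumdar and Tale [3] solve Test Cover in time $2^{O(m\log m)}n^{O(1)}$ by dynamic programming over partitions, and this method also applies to Feature Set. They give no matching lower bound. Already for $n=m^2$, both algorithms take time $2^{\Theta(m\log m)}$. In contrast, Set Cover on $m$ elements takes time $2^m n^{O(1)}$ for any number $n$ of sets.

The main result of this work is an algorithm with running time $(\log r)^{O(m)}n^{O(1)}$, together with two conditional lower bounds. The algorithm takes time $m^{o(m)}$ whenever $\log n=m^{o(1)}$. Under the Exponential Time Hypothesis, this becomes impossible once $\log n$ is a fixed power of $m$. In particular, the bound of [3] is optimal as a function of $m$ alone. Under a less standard hypothesis on nondeterministic linear time, the new bound is also optimal for smaller ratios, down to large constants. Optimality always means up to a constant factor in the exponent. The next section gives the precise statements and their proofs.

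## 2 Exact Complexity of Feature Set

It is convenient to regard features as functions on the examples. A feature $f$ *separates* $a$ and $b$ if $f(a)\ne f(b)$. Both problems then have the following form:

- **Instance:** A set $U$ of $m$ examples, $n$ features $f:U\to\{0,1\}$, and an integer $k$. For Feature Set, the examples have binary targets, and the *required pairs* are those with different targets. For Test Cover, all pairs are required.
- **Question:** Is there a set of at most $k$ features such that each required pair is separated by one of them?

Algorithms are deterministic, and logarithms are to base 2 unless indicated. The lower bounds use two hypotheses.

- **ETH.** For some $\delta>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma [10], this is equivalent to the usual Exponential Time Hypothesis.
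- **NLH** (nondeterministic linear time hypothesis). For some $\delta>0$, some language accepted in linear time by a nondeterministic multitape Turing machine cannot be decided in time $O(2^{\delta N})$, where $N$ is the input length.

NLH has been studied less than ETH, and we know of no implication between them. The known general simulations of nondeterministic multitape machines are exponential in the number of steps; see [11].

A *ratio bound* is a positive integer function $R$, computable in time $m^{O(1)}$, such that $R(m+1)\le R(m)^2$ for all $m$ and $R(m)\le2^m$ for all large $m$. Constant functions are allowed.

**Proposition 1:** Let $Q$ be Feature Set or Test Cover.

(a) Assume ETH. For every $\gamma\in(0,1]$ there is $c>0$ such that $Q$, restricted to $n\le2^{m^\gamma}$, cannot be solved in time $m^{cm}n^{O(1)}$.

(b) Assume NLH. There are constants $c>0$ and $R_0$ such that, for every ratio bound $R\ge R_0$, the problem $Q$ restricted to $n\le mR(m)$ cannot be solved in time $(\log R(m))^{cm}n^{O(1)}$.

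(c) Unconditionally, $Q$ can be solved in time $(\log r)^{O(m)}n^{O(1)}$, where $r=\max\{4,n/m\}$.

**Proof:** Subsection 2.1 gives a reduction from a constraint satisfaction problem. Subsection 2.2 derives (a) and (b) from it. Subsection 2.3 proves (c), independently of the other two. ∎

### 2.1 Feature Set and Test Cover encode word networks

The source problem, **Word Network**, is the following:

- **Instance:** An integer $\ell\ge8$ and a multigraph with $E$ edges, maximum degree $\Delta$, no loops and no isolated vertices. Each vertex has an explicit list of allowed assignments of $\ell$-bit words to its incident edges.
- **Question:** Can words be assigned to all edges so that every vertex sees an entry of its list?

Each vertex will choose an entry by selecting a feature. There are then $\ell E$ bits on which neighboring vertices must agree, and the reduction compares $\Omega(\log\ell)$ of them per example. Packing logarithmically many bits into one object is the usual route to slightly superexponential lower bounds [6, 12].

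For Test Cover, the examples must also remain distinct whatever the words are. This is arranged by giving each word many representatives. Say that a binary string *splits* a pairing of its coordinates if it has different values on the two members of every pair.

**Lemma 1:** Let $w\ge32$ be even and $\ell\le w/4$. In time $2^{O(w\log w)}$ one can tabulate a function $h:\{0,1\}^w\to\{0,1\}^\ell$ with the following property. For every pairing of the $w$ coordinates and every $y\in\{0,1\}^\ell$, some string in $h^{-1}(y)$ splits the pairing.

**Proof:** There are at most $w^{w/2}$ pairings, and each is split by $2^{w/2}$ strings. For a uniformly random $h$, the expected number of combinations of a pairing and a word $y$ that fail is at most

$$w^{w/2}\,2^\ell\,(1-2^{-\ell})^{2^{w/2}}\le w^{w/2}\,2^{w/4}\exp(-2^{w/4})<1 .$$

Fix the values of $h$ one at a time without increasing the conditional expectation. Each conditional failure probability is zero or a power of $1-2^{-\ell}$, so the expectations can be computed exactly within the stated time. ∎

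**Lemma 2:** There is a constant $C$ with the following property. Given a word network and an integer

$$m\ge C\left(\frac{\ell E}{\log\ell}+\ell\Delta\right),\tag{1}$$

one can construct an equivalent instance of $Q$ with exactly $m$ examples in time $2^{O(\ell\Delta\log\ell)}m^{O(1)}$. Each example has at most $2^{O(\ell\Delta)}$ ones, and $n\le m\,2^{O(\ell\Delta)}$.

**Proof:** Let $d$ be the least integer with $4^d\ge8\ell$. Thus $4^d<32\ell$ and $d=\Theta(\log\ell)$.

Color the edges properly with fewer than $2\Delta$ colors by the greedy method. Cut each color class into matchings of size $d$, with at most one smaller remainder. This gives $g\le E/d+2\Delta$ matchings. Bring each matching to size exactly $d$ by adding disjoint edges between new vertices whose lists allow every word. Satisfiability is unchanged, and there are at most $2dg$ vertices. Each matching will have a *gadget* of $O(\ell)$ examples.

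*The common frame.* The features are divided into families. Every vertex has a family, described below, whose features are 0 on the gadgets of matchings that miss the vertex. The other families each consist of a single *marker* feature:

- Each gadget has a marker that is 1 on that gadget and 0 on the other gadgets.
- One global marker is 1 on all gadgets.
- Any number of padding markers are 0 on all gadgets.

Every family has a *unit example*, on which exactly the features of that family are 1. As in [4], there is also a *null example*, on which all features are 0. For Feature Set, unit examples have target 1 and the null example has target 0. Let $k$ be the number of families.

Separating the null example from the unit examples takes a feature from each family. Hence a solution has exactly one from each. Under any such selection, the null example has no ones, the unit examples have distinct single ones, and every gadget example has at least two ones. Different gadgets are separated by their markers. A selection of one feature per family is therefore a solution if, and only if, it separates the required pairs inside every gadget.

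Fix a matching with edges $e_1,\dots,e_d$, where $e_j$ has endpoints $v_j$ and $v'_j$. Only the selected features of these $2d$ vertices can vary on its gadget. They give each example of the gadget a *pattern* $(x,x')\in\{0,1\}^d\times\{0,1\}^d$, where $x_j$ comes from $v_j$ and $x'_j$ from $v'_j$.

*The gadget for Feature Set.* A vertex has one feature for each entry of its list. The gadget contains examples $a_1,\dots,a_\ell$ with target 1. A feature of $v_j$ or $v'_j$ takes on $a_i$ the $i$-th bit of the word that its entry assigns to $e_j$.

For every $(x,x')$ with $x\ne x'$, the gadget also contains an example with target 0. On this example, all features of $v_j$ have value $x_j$ and all features of $v'_j$ have value $x'_j$.

Then $a_i$ is separated from all these examples exactly when its own pattern has $x=x'$. This holds for every $i$ exactly when the endpoints of each $e_j$ have chosen the same word. The instance is thus equivalent to the network.

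*The gadget for Test Cover.* Put $w=4^d/2\ge4\ell\ge32$, and take $h$ from Lemma 1. A vertex has one feature for each way of choosing a string $z_e\in\{0,1\}^w$ on every incident edge $e$ such that the words $h(z_e)$ form an entry of its list.

The gadget has $4^d$ examples, indexed by $(\alpha,\beta)\in\{0,1\}^d\times\{0,1\}^d$. For each $j$, the values are as follows.

- On an example with $\alpha_j=1$, all features of $v_j$ have value $\beta_j$, and all features of $v'_j$ have value $1-\beta_j$.
- On the $w$ examples with $\alpha_j=0$, taken in a fixed order, a feature of $v_j$ or $v'_j$ spells its string $z_{e_j}$.

Suppose that a selection separates all examples of the gadget. There are $4^d$ examples and $4^d$ patterns, so every pattern occurs once. In particular, exactly half of the examples have $x_j\ne x'_j$. The examples with $\alpha_j=1$ already account for this half. Therefore $v_j$ and $v'_j$ chose the same string for $e_j$, and so the same word. It follows that a test cover of size at most $k$ yields a solution of the network.

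Conversely, suppose that a solution of the network assigns $y_j$ to $e_j$. We choose strings $z_j\in h^{-1}(y_j)$ for $j=1,\dots,d$ in turn, and let both endpoints use them. Call two examples *$j$-equivalent* if they have

- the same $\alpha$,
- the same $\beta_i$ for every $i$ with $\alpha_i=1$, and
- the same value under $z_i$ for every $i\le j$ with $\alpha_i=0$.

We maintain that each $j$-class has size $2^{|\{i>j:\,\alpha_i=0\}|}$. This is true for $j=0$. At step $j$, the $(j-1)$-classes with $\alpha_j=0$ have even size and partition the coordinates of $z_j$. Pair the examples inside each such class. By Lemma 1, some $z_j\in h^{-1}(y_j)$ splits this pairing. It halves each of these classes, and the classes with $\alpha_j=1$ are unchanged. The invariant is preserved.

The $d$-classes are singletons. The pattern of an example determines $\alpha$, since $\alpha_j=1$ exactly when $x_j\ne x'_j$, and it then determines the $d$-class. All examples of the gadget are therefore separated. Doing this in every gadget specifies one feature per vertex, and with the markers these form a test cover.

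*Size.* Before padding there are $O(\ell g)$ examples. Each padding marker adds one more, so (1) allows the total to be made exactly $m$. A family has at most $2^{w\Delta}=2^{O(\ell\Delta)}$ features, and an example has ones in at most $2d+2$ families. No feature is identically zero, which gives the bound on $n$. The families can be listed by enumeration within the stated time. ∎

### 2.2 The lower bounds follow from ETH and NLH

**Proof of Proposition 1(a):** We route a formula through a network with long words, in the spirit of Marx [13]. The routing is a radix sort performed in blocks, as in external memory sorting [1]. Constants in this proof may depend on $\gamma$.

Take a formula with $N$ clauses, for large $N$. Assume that each clause has exactly three literals, with repetitions allowed, and that variable numbers are less than $3N$. Put $\ell=\lfloor N^{\gamma/4}\rfloor$ and $P=\lceil\log_\ell(3N)\rceil=O(1)$.

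Define orders $0,\dots,P$ on the $3N$ occurrences of variables. Order 0 lists them clause by clause. Order $i$ is obtained by stably sorting order $i-1$ on the $i$-th least significant base-$\ell$ digit of the variable number. In order $P$, the occurrences of each variable are consecutive. Cut each order into blocks of $3\ell^2$ occurrences, the last block possibly shorter. These blocks are the vertices of the network.

If two blocks in successive orders share $s$ occurrences, join them by $\lceil s/\ell\rceil$ edges. These edges carry one truth value per shared occurrence. Also join each block of order $P$ to the next block of that order by an edge carrying the value of its last occurrence. Unused bits are zero.

An entry in the list of a block is obtained by giving truth values to the occurrences that the block holds or receives, and writing them on its edges. In order 0, the values must satisfy the clauses of the block. In order $P$, occurrences of the same variable must have equal values. Agreement along the edges makes all occurrences of a variable equal, so the network is satisfiable exactly when the formula is.

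Within a block of order $i-1$, the occurrences with a given $i$-th digit are consecutive in order $i$, because the sort is stable. They therefore lie in at most two blocks. Thus each block meets at most $2\ell$ blocks of the next order, and

$$E\le P\left(\frac{3N}{\ell}+2\ell\left\lceil\frac N{\ell^2}\right\rceil\right)+\left\lceil\frac N{\ell^2}\right\rceil=O(N/\ell).$$

Every edge carries at least one occurrence, so $\Delta\le6\ell^2+2$.

Apply Lemma 2 with $m=\lceil KN/\log N\rceil$, for a sufficiently large constant $K$. The construction takes time $2^{o(N)}$, and

$$n\le m\,2^{O(N^{3\gamma/4})}\le2^{m^\gamma}$$

for large $N$. An algorithm with running time $m^{cm}n^{O(1)}$ would decide the formula in time $2^{cKN+o(N)}$. This contradicts ETH if $c<\delta/K$. ∎

**Proof of Proposition 1(b):** Fix a machine and a constant $\delta$ as in NLH. Suppose that the machine has $\kappa$ two-way infinite tapes and halts within $aN$ steps, after which it idles. Constants hidden in the construction depend only on this machine.

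Following Hopcroft, Paul and Valiant [9], divide time into $T=\lceil aN/\ell\rceil$ *periods* of $\ell$ steps, and divide the tapes into *segments* of $\ell$ cells. An *itinerary* specifies the segment containing each head at the start of each period. During a period, a head stays in its starting segment and the two adjacent ones. These $3\kappa$ segments form the *window* of the period. There are at most $3^{\kappa T}$ itineraries to consider.

For each itinerary, build a network whose vertices are the periods. A period sends the control state and the positions of the heads within their segments to the next period. It also sends the contents of each segment in its window to the next period, if any, whose window contains that segment. Each such record has $O(\ell)$ bits and occupies $O(1)$ edges. Hence $E=O(T)$ and $\Delta=O(1)$.

A period allows an assignment if some run of $\ell$ steps turns the incoming records into the outgoing records and respects the itinerary. Data with no incoming record are taken from the initial configuration. The last period must end in an accepting state. Each list can be computed in time $2^{O(\ell)}N^{O(1)}$.

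A segment is untouched between consecutive periods whose windows contain it. The local runs therefore fit together, and the network is satisfiable exactly when some accepting run follows the itinerary.

It remains to choose the parameters. Let $K$ be a large integer constant, and write $\lambda(m)=\log R(m)$. Given a large $N$, let $m$ be the least integer with $m\log\lambda(m)\ge KN$. We may assume $R_0\ge4$, so that $\lambda\ge2$. Since $\lambda(m)\le2\lambda(m-1)$, minimality gives

$$KN\le m\log\lambda(m)\le4KN.$$

Moreover, $m\le KN$, and $m$ tends to infinity with $N$.

Put $\ell=\lfloor\sqrt{\lambda(m)}\rfloor\le\sqrt m$. If $R_0$ is large, then $\ell\ge8$ and $\log\ell\ge\frac13\log\lambda(m)$. The right side of (1) is then

$$O\left(N/\log\lambda(m)+\ell\right)=O(m/K+\sqrt m),$$

which is at most $m$ for large $K$ and $N$. So Lemma 2 applies. For large $R_0$, each example of the resulting instance has at most $2^{O(\ell)}\le R(m)$ ones, and $n\le mR(m)$. Also $n\le m\,2^{O(\sqrt m)}=2^{o(N)}$.

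Run an algorithm with the excluded time bound on the instance of every itinerary. This decides the language in time

$$2^{O(N/\ell)+4cKN+o(N)}.$$

Take $c=\delta/(16K)$, and take $R_0$ so large that the first term of the exponent is at most $\delta N/4$. Neither choice depends on $R$. The total time is $O(2^{\delta N})$, contradicting NLH. ∎

The construction also settles the other slightly superexponential bound in [3]. A *locating-dominating set* of a graph is a vertex set $D$ such that the vertices outside $D$ have nonempty, pairwise different neighborhoods in $D$. A smallest one can be found in time $2^{O(\tau\log\tau)}|V|^{O(1)}$, where $\tau$ is the vertex cover number [3].

**Corollary 1:** Under ETH, a smallest locating-dominating set cannot be found in time $2^{o(\tau\log\tau)}|V|^{O(1)}$.

**Proof:** Take the Test Cover instance from the proof of (a), with $\gamma=1$, and delete the null example. Form the bipartite graph joining each feature to the examples on which it is 1. Add $p=\lceil\log n\rceil+2$ hub vertices, each with a pendant leaf. Join the features to pairwise different sets of at least two hubs. The examples and hubs form a vertex cover of size $O(m)$.

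A test cover of size $k$, together with the hubs, is a locating-dominating set. Conversely, let $D$ be a locating-dominating set of size at most $k+p$. The closed neighborhoods of the $k$ unit examples and the $p$ leaves are disjoint, so $D$ consists of one vertex from each. It contains no gadget example and at most one feature per family, and these features separate all gadget examples. Extending them to one feature per family gives a test cover of size $k$.

The excluded algorithm would thus decide the original formula in time $2^{o(N)}$. ∎

### 2.3 Feature Set is solvable in time $(\log r)^{O(m)}n^{O(1)}$

The algorithm also handles data that no $k$ features explain exactly. For a set $S$ of features, let $\Pi(S)$ be the partition of $U$ into classes of examples that agree on $S$. A *penalty* is a nonnegative rational function $\varphi$ on subsets of $U$, computable in polynomial time, such that

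$$\varphi(A\cup B)\ge\varphi(A)+\varphi(B)\qquad\text{whenever }A\cap B=\emptyset .$$

The penalty $\Phi(\Pi)$ of a partition is the sum of $\varphi$ over its classes. Refining a partition cannot increase its penalty.

For instance, let $\varphi(A)$ be $|A|$ minus the frequency of the most common target in $A$. Then $\Phi(\Pi(S))$ is the least number of training errors of a classifier using $S$, and Feature Set asks whether this can be zero. Giving all examples different targets yields Test Cover. Proposition 1(c) therefore follows from the next statement.

**Proposition 2:** For every penalty, a set $S$ of at most $k$ features minimizing $\Phi(\Pi(S))$ can be found in time $(\log r)^{O(m)}n^{O(1)}$.

The plan is to guess a small part of the solution, after which each remaining feature affects few examples. The interaction among these remaining features can then be recorded by one short label per example.

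Put $L=\lceil\log r\rceil$ and $q=L^4$. Given a set $S_0$ of features, define the *deviation* $D(f)$ of a feature $f$ as follows. In each class of $\Pi(S_0)$, take the smaller of the two parts on which $f$ is 0 and 1, choosing the latter in a tie. Let $D(f)$ be the union of these parts. Inside a class of $\Pi(S_0)$, the feature $f$ separates two examples exactly when $D(f)$ contains just one of them.

**Lemma 3:** Every set $S$ of features has a subset $S_0$ of size at most $2m/L$ relative to which $|D(f)|<L^2$ for all $f\in S$.

**Proof:** Start with $S_0=\emptyset$. While some $f\in S$ has $|D(f)|\ge L^2$, add it to $S_0$ and recompute the deviations. Such a feature either splits at least $L$ classes, or splits some class into two parts of size at least $L$.

There are at most $m/L$ steps of the first kind, since a partition has at most $m$ classes. For the second kind, consider the binary tree of all class splits, and keep only its nodes of size at least $L$. The leaves of the remaining tree are disjoint sets, so there are at most $m/L$ of them. Hence at most $m/L$ of its nodes have two children. Each step of the second kind accounts for a different such node. ∎

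The next lemma provides the labels. As in chromatic coding [2], they need to distinguish only a sparse set of pairs.

**Lemma 4:** Let $D_1,\dots,D_p\subseteq U$ have size at most $L^2$, and put $G_i=D_i\setminus\bigcup_{j<i}D_j$. There are $c_1,\dots,c_p\in\mathbb Z_q$ such that the function

$$\chi(a)=\sum_{j:\,a\in D_j}c_j\tag{2}$$

satisfies $\chi(a)\ne\chi(b)$ whenever $a$ and $b$ lie in the same $G_i$ and some $D_j$ contains exactly one of them.

**Proof:** Charge each such pair to the last index $j$ for which $D_j$ contains exactly one of its members. Then $\chi(a)-\chi(b)$ equals $\pm c_j$ plus an expression in $c_1,\dots,c_{j-1}$.

A pair charged to $j$ has one member in $D_j$, and the other member lies in the same set $G_i$. So at most $L^2(L^2-1)<q$ pairs are charged to $j$. Choose $c_1,c_2,\dots$ in order. Each pair charged to $j$ excludes one value of $c_j$, and some value remains. ∎

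**Proof of Proposition 2:** Enumerate all sets $S_0$ of at most $\min\{k,2m/L\}$ features and all functions $\chi:U\to\mathbb Z_q$. Fix one such choice. For $G\subseteq U$, partition $G$ according to both the class in $\Pi(S_0)$ and the value of $\chi$. Let $W(G)$ be the penalty of this partition.

Build a directed graph whose nodes are the pairs $(A,\sigma)$ with $A\subseteq U$ and $\sigma:U\to\mathbb Z_q$. For every feature $f$ and every $c\in\mathbb Z_q$, include the arc

$$(A,\sigma)\longrightarrow\bigl(A\cup D(f),\ \sigma+c\,\mathbf 1_{D(f)}\bigr)\quad\text{of weight}\quad W(D(f)\setminus A).\tag{3}$$

A walk is *complete* if it starts at $(\emptyset,0)$, has at most $k-|S_0|$ arcs, and ends at a node $(A,\chi)$. Its *value* is its weight plus $W(U\setminus A)$. Find a complete walk of least value, if one exists, by dynamic programming on the number of arcs. Take the best walk over all choices of $S_0$ and $\chi$, and return its features together with $S_0$.

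First, consider any complete walk, with features $f_1,\dots,f_p$. Put $S=S_0\cup\{f_1,\dots,f_p\}$, so that $|S|\le k$. Define $G_1,\dots,G_p$ from the sets $D_i=D(f_i)$ as in Lemma 4, and let $G_0$ consist of the remaining examples. The value of the walk is $\Phi(\Pi')$, where $\Pi'$ partitions $U$ according to the class in $\Pi(S_0)$, the set $G_i$, and the value of $\chi$.

Two examples in one class of $\Pi(S)$ lie in one class of $\Pi(S_0)$ and belong to the same sets $D_i$. They therefore lie in the same $G_i$. They also have the same value of $\chi$, since the walk expresses $\chi$ in the form (2). Thus $\Pi(S)$ refines $\Pi'$, and $\Phi(\Pi(S))$ is at most the value of the walk.

Conversely, let $S$ be optimal. Choose $S_0$ by Lemma 3 and list the other features of $S$ as $f_1,\dots,f_p$. Apply Lemma 4 to their deviations. The resulting labels define a function $\chi$ and a complete walk.

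Consider two examples in one class of the corresponding partition $\Pi'$. If they lie in $G_0$, they belong to no $D_j$. Otherwise they belong to the same sets $D_j$, by Lemma 4. In both cases they agree on all of $S$. Hence $\Pi'=\Pi(S)$, and the value of this walk is the optimal penalty. Together with the first part, this shows that the algorithm returns an optimal set.

Finally, since $n\le rm$ and $L\ge\log r$, the number of choices of $S_0$ is at most

$$\sum_{i\le2m/L}\binom ni\le r^{2m/L}\left(1+\frac1r\right)^n\le(4e)^m .$$

There are $q^m$ choices of $\chi$. Each graph has $(2q)^m$ nodes, with $nq$ arcs leaving each node. The total time is

$$(8eL^8)^m(mnq)^{O(1)}=(\log r)^{O(m)}n^{O(1)},$$

as claimed. ∎

The same bounds describe the subclass with few active bits proposed in [4].

**Corollary 2:** If every example has at most $b$ ones, where $b\ge4$, then Feature Set and Test Cover can be solved in time $(\log b)^{O(m)}n^{O(1)}$. Under NLH there is $c>0$ such that, for every sufficiently large fixed $b$, neither can be solved on these instances in time $(\log b)^{cm}n^{O(1)}$.

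**Proof:** After deleting the features that are identically zero, we have $n\le bm$, and Proposition 1(c) applies. For the lower bound, the instances built in the proof of Proposition 1(b) with $R\equiv b$ have at most $b$ ones per example. ∎

## 3 Conclusions

Feature Set and Test Cover can be solved in time exponential in the number of examples, with a base that is only polylogarithmic in the ratio of features to examples. This dependence is optimal under ETH when there are $2^{m^\gamma}$ features, and under NLH for every sufficiently large ratio bound. The gain is asymptotic. With the constants obtained here, the algorithm does not improve on enumeration at a ratio such as 100.

Two questions remain. The first is the exact constant in the exponent, which the algorithm bounds by 8 as the ratio grows. The second is whether ETH alone gives a $2^{\Omega(m\log\log m)}$ lower bound for polynomially many features. The reduction from 3-CNF formulas needs about $\log N/\log\ell$ sorting passes, so short words would require a different idea.
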